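# The Growth of *k*-means Instability with the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract** Stability methods select the number of clusters $k$ by comparing how much the clustering changes between samples. For $k$-means, Shamir and Tishby identified the coefficient that governs this change for large samples, and argued that it tends to increase with $k$. We ask how slowly it can increase. Suppose that a density on $\mathbb R^n$ is positive and $\alpha$-Hölder on some cube, where $0<\alpha\le2$. We prove that the coefficient is at least of order $k^{1/2+\alpha(4-n)/(4n)}$ for $n\le3$, $\sqrt{k\log k}$ for $n=4$, and $\sqrt k$ for $n\ge5$. This holds at every nondegenerate local optimum whose centroids are evenly spread in the cube. Under a moment condition, these include all nondegenerate global optima. Within this class, the bounds are attained for every $\alpha$ and every $n\le8$. Thus four is a critical dimension for clustering stability, and below it smoother densities force faster growth. For the examples attaining the bounds, we also determine when a single pair of samples measures the coefficient accurately.

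**Keywords** Clustering, Model Selection, Stability, Quantization, Lattices

## 1 Introduction

A common way to choose the number of clusters is to cluster two samples for each candidate $k$, and prefer the values for which the results agree. This requires instabilities at different values of $k$ to be comparable. In practice they drift upward with $k$, even when the data have no cluster structure. Several normalizations have been proposed to offset the drift (Lange et al. 2004; von Luxburg 2010; Haslbeck and Wulff 2020), but little is known about its size.

For fixed $k$, the theory is well developed. When the optimal clustering is unique, the disagreement between two samples of size $m$ tends to zero (Ben-David et al. 2006). Building on (Pollard 1982), Shamir and Tishby (2010) showed that for $k$-means, $\sqrt m$ times the disagreement has a limit distribution. We call its mean the *instability coefficient*. They bounded it using the density on the cluster boundaries and the extreme eigenvalues of two matrices, and observed that their bounds tend to grow with $k$. For a smooth density in $\mathbb R^n$ and clusters of comparable size, these bounds at best place the coefficient between $k^{1/2}$ and $k^{1/2+3/n}$.

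Other work concerns neighboring questions. Ben-David and von Luxburg (2008) examine how far boundary density explains stability. On the line, Wong (1984) describes the lengths of sample clusters as $k$ grows, and Lloyd's algorithm is known to slow down with $k$ (Du et al. 1999). These results do not give the growth of the coefficient in general dimension.

In this paper, we find the slowest possible growth, as a function of the smoothness of the density, in every dimension up to eight. The lower bounds hold in all dimensions. The answer depends on an effect that is invisible at any single boundary: large groups of centroids can move together at very little cost.

This effect resembles the response of an elastic medium to random forces, where the critical dimension four goes back to (Larkin 1970; Imry and Ma 1975). Sharp results for uniformly convex lattice models appear in (Dario et al. 2023). We borrow the scaling picture from that literature, but its theorems do not apply here. The $k$-means objective is not convex, and optimal centroids are not known to form a lattice. Our lower bound therefore assumes no periodicity and no quantitative lower bound on the Hessian.

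For the upper bounds, we need lattices at which the Hessian resists every deformation. Luo and Xie (2026) proved this property for the body-centered cubic lattice. Related continuum results are in (Caglioti et al. 2018; Aydın and Iacobelli 2026). We prove it also for $D_4,D_5,E_6,E_7$ and $E_8$, which lets us pass through the critical dimension.

The setting is introduced in Sec. 2, and the growth rates are stated in Sec. 3. We interpret them in Sec. 4 and describe the lattice examples in Sec. 5. Sec. 6 concerns the accuracy of a single comparison of samples. The proofs are in Sec. 7, apart from the lattice computations, which form an appendix. Sec. 8 concludes.

## 2 Problem Setting and Notation

Let $p$ be a continuous probability density on $\mathbb R^n$ with finite variance. As in (Shamir and Tishby 2010), we assume that $p(x)\le g(\|x\|)$ for a bounded decreasing $g$ with $\int_0^\infty r^ng(r)\,dr<\infty$. The $k$-means objective is

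$$W(\mu)=\int p(x)\min_{i\le k}\|x-\mu_i\|^2\,dx,\qquad \mu=(\mu_1,\dots,\mu_k)\in\mathbb R^{nk}.$$

For distinct centroids, let $C_i$ be the Voronoi cell of $\mu_i$ and $w_i$ its mass. Let $F_{i,j}$ be the face between $C_i$ and $C_j$, and $F$ the union of the faces. Integrals over faces use $(n-1)$-dimensional measure. For $x\in F_{i,j}$, define $\ell_x\in\mathbb R^{nk}$ by

$$\ell_x^\top u=\frac{(\mu_i-x)\cdot u_i+(x-\mu_j)\cdot u_j}{\|\mu_i-\mu_j\|}.$$

This is the normal velocity of the face at $x$ when the centroids move with velocity $u$. The Hessian $\Gamma$ of $W$, at any set of distinct centroids, is given by (Pollard 1982; Shamir and Tishby 2010)

$$\tfrac12u^\top\Gamma u=\sum_iw_i\|u_i\|^2-\sum_{i<j}\|\mu_i-\mu_j\|\int_{F_{i,j}}p(x)(\ell_x^\top u)^2dx.\tag{1}$$

A local optimum is *nondegenerate* if $\Gamma$ is positive definite. Let $V$ be block diagonal, with blocks $V_i=4\int_{C_i}p(x)(x-\mu_i)(x-\mu_i)^\top dx$.

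Suppose that the output of $k$-means converges in probability to a nondegenerate local optimum $\mu$. Consider the mass of the points labeled differently by the clusterings of two independent samples of size $m$. By Thm. 1 of (Shamir and Tishby 2010), $\sqrt m$ times this mass converges in distribution to

$$Z=s(v),\qquad s(v):=\sqrt2\int_Fp(x)|\ell_x^\top v|\,dx,\qquad v\sim\mathcal N(0,\Gamma^{-1}V\Gamma^{-1}).\tag{2}$$

The instability coefficient is

$$\operatorname{instab}(p,\mu):=\mathbb EZ=\frac2{\sqrt\pi}\int_Fp(x)\,\|V^{1/2}\Gamma^{-1}\ell_x\|\,dx.\tag{3}$$

Two remarks relate these formulas to the manuscript version of that paper. The first term of its Eq. (6) needs a factor of 2 to give the Hessian. Also, its Eq. (10) keeps only blocks $i$ and $j$ of $V^{1/2}\Gamma^{-1}\ell_x$. Our Eq. (3) is the expression derived there just before that simplification. The other blocks carry the sampling noise of the remaining clusters, and they are essential here.

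The coefficient is unchanged by translations and dilations, so we fix the cube $Q=[-1,1]^n$. We write $h=k^{-1/n}$. A pair $(p,\mu)$ is *$K$-regular* if $\mu$ is a nondegenerate local optimum and the following hold:

- $1/K\le p\le K$ on $Q$.
- Every point of $Q$ is within $Kh$ of a centroid.
- Every centroid in $Q/2$ is at distance at least $h/K$ from all the others.

The pair is *$(K,\alpha)$-regular* if, in addition, $\|p\|_{C^\alpha(Q)}\le K$. For $1<\alpha\le2$, the class $C^\alpha$ consists of functions with an $(\alpha-1)$-Hölder gradient. These conditions do not restrict the clusters far from $Q$.

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants independent of $k$. For symmetric matrices they refer to the semidefinite order.

| Symbol | Meaning |
|---|---|
| $n,\ k,\ h$ | Dimension, number of clusters, and cluster scale $k^{-1/n}$ |
| $C_i,\ w_i,\ F$ | Cell, its mass, and the union of all faces |
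| $\ell_x$ | Normal velocity of the boundary at $x$ |
| $\Gamma,\ V$ | Hessian and per-cluster covariance matrix |
| $Z$ | Limit of the scaled disagreement (Eq. (2)) |
| $\rho_{n,\alpha}(k)$ | Growth rate (Eq. (4)) |

**Table 1** Table of Notation

## 3 Growth of the Instability Coefficient

For $0<\alpha\le2$, define

$$\rho_{n,\alpha}(k)=\begin{cases}k^{\frac12+\frac{\alpha(4-n)}{4n}}&n\le3,\\ \sqrt{k\log k}&n=4,\\ \sqrt k&n\ge5.\end{cases}\tag{4}$$

In particular, $\rho_{n,2}(k)=k^{2/n}$ for $n\le3$.

**Theorem 1** *For every $n,K$ and $\alpha\in(0,2]$, there are $c>0$ and $k_0$ such that every $(K,\alpha)$-regular pair with $k\ge k_0$ satisfies*

$$\operatorname{instab}(p,\mu)\ge c\,\rho_{n,\alpha}(k).$$

*If $n\le4$ and $p$ is a fixed continuous density, then $\operatorname{instab}(p,\mu)/\sqrt k\to\infty$ along any sequence of $K$-regular pairs $(p,\mu)$ with $k\to\infty$.*

For global optima, the conditions on the centroids are automatic.

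**Corollary 1** *Assume that $p$ has a finite moment of some order greater than 2. Consider any sequence of nondegenerate global optima with $k\to\infty$. If $p$ is positive and $C^\alpha$ on some closed cube, then $\operatorname{instab}(p,\mu)\gtrsim\rho_{n,\alpha}(k)$. If $n\le4$, continuity alone gives $\operatorname{instab}(p,\mu)/\sqrt k\to\infty$.*

The next theorem shows that the exponents and the logarithm are exact.

**Theorem 2** *Let $n\le8$ and $\alpha\in(0,2]$. There is a $K$ such that, for every large $k$, some $(K,\alpha)$-regular pair satisfies*

$$\operatorname{instab}(p,\mu)\lesssim\rho_{n,\alpha}(k).$$

*For $\alpha=2$, the density can be taken constant on $Q$. For $n\ge9$, the first assertion holds with the weaker bound $k^{1/2+\alpha/n}$.*

Thus, for $n\le8$, smoothness beyond two derivatives does not improve Thm. 1. The densities in Thm. 2 depend on $k$. For $\alpha<1$, a single density suffices, and it can be found near any smooth one.

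**Theorem 3** *Let $n\le8$ and $0<\alpha<1$. Let $p_0$ be a smooth, compactly supported density that is positive on $Q$. Every $C^\alpha$ neighborhood of $p_0$ contains a density $p$ with the following property. For some $K$ and infinitely many $k$, there is a $(K,\alpha)$-regular pair $(p,\mu)$ with*

$$\operatorname{instab}(p,\mu)\asymp\rho_{n,\alpha}(k).$$

In particular, the last assertion of Thm. 1 fails in each of the dimensions five to eight.

## 4 Factors Influencing the Growth Rate

The following heuristic explains Eq. (4), and is not used in the proofs. A cluster contains about $m/k$ sample points, so its mean fluctuates by a fraction $\sqrt{k/m}$ of its diameter. This accounts for the factor $\sqrt k$.

Now consider a block of $N^n$ clusters. Their independent errors add up to a force of order $N^{n/2}$. When the density is smooth, moving the block costs energy only through the resulting strain, so its stiffness is of order $N^{n-2}$. The block therefore moves $N^{2-n/2}$ times as far as a single cluster would. Adding variances over dyadic block sizes gives

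$$\operatorname{instab}^2\approx k\sum_NN^{4-n}.$$

The largest blocks dominate below dimension four, all sizes contribute equally in dimension four, and single clusters dominate above it.

Smoothness determines where the sum stops. A $C^\alpha$ density can vary by $h^\alpha$ within each cell in a way that holds the centroid in place. This adds a stiffness $h^\alpha N^n$, which takes over at $N=h^{-\alpha/2}$.

Two consequences for model selection follow from the theorems. First, for $n\le3$, boundary density and cluster shape do not determine even the order of the coefficient. The examples in Thm. 2 for different $\alpha$ have the same centroids and densities differing by $o(1)$, yet their coefficients differ by a power of $k$. Second, division by $\sqrt k$, which adjusts for the number of points per cluster, cannot remove the drift at regular optima when $n\le4$. Both statements concern the limit in which $m\to\infty$ is taken first.

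## 5 Examples

Every finite Gaussian mixture satisfies Corollary 1 with $\alpha=2$. In the plane, its coefficient at nondegenerate global optima therefore grows at least linearly in $k$, however well separated the components are.

The examples attaining our bounds come from lattices. Let $\Lambda$ be a lattice, and let $R$ contain one vector from each pair $\pm r$ of neighbors across a Voronoi face. For finitely supported $u:\Lambda\to\mathbb R^n$, let $u^\top Hu$ be the right side of Eq. (1), with centroids $\Lambda$ and $p\equiv1$. We call $\Lambda$ *rigid* if

$$u^\top Hu\gtrsim\sum_{a\in\Lambda}\sum_{r\in R}\|u_{a+r}-u_a\|^2\quad\text{for all such }u.$$

**Lemma 1** *The eight lattices in Table 2 are rigid.*

| $n$ | Lattice | Rate for $\alpha=1$ | Rate for $\alpha=2$ |
|---|---|---|---|
| 1 | $\mathbb Z$ | $k^{5/4}$ | $k^2$ |
| 2 | Hexagonal, $A_2$ | $k^{3/4}$ | $k$ |
| 3 | Body-centered cubic | $k^{7/12}$ | $k^{2/3}$ |
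| 4 | $D_4$ | $\sqrt{k\log k}$ | $\sqrt{k\log k}$ |
| 5, 6, 7, 8 | $D_5,E_6,E_7,E_8$ | $\sqrt k$ | $\sqrt k$ |

**Table 2** Lattices attaining the lower bound

The cubic grid cannot be used when $n\ge2$. In Eq. (10) of the appendix, taking $q$ parallel to $e_1$ and $v=e_2$ gives a negative value. Sliding the layers of a large grid past one another lowers the objective for the uniform density.

## 6 A Negative Result on Concentration

Shamir and Tishby bound the probability that a single comparison of samples selects the less stable of two models. Their bound does not vanish as $m\to\infty$, because $Z$ remains random. One might hope that with many clusters, this randomness averages out over the many boundaries. For smooth densities in low dimension it does not, even at the most stable optima.

**Theorem 4** *Let $n\le3$, and fix $K$ and $A$. There is a $c>0$ such that, for large $k$, every $(K,2)$-regular pair with $\operatorname{instab}(p,\mu)\le Ak^{2/n}$ satisfies*

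$$\Pr(Z\ge2\,\mathbb EZ)\ge c.$$

*In contrast, for $n\le8$, the pairs constructed in Thm. 2 satisfy*

$$\operatorname{Var}(Z/\mathbb EZ)\lesssim k^{2\alpha/n}/\rho_{n,\alpha}(k)^2.$$

*Hence, for these pairs, $Z/\mathbb EZ\to1$ in probability if and only if $n\ge4$ or $\alpha<2$.*

## 7 Proofs

### 7.1 Proof of Thm. 1

The proof has three steps:

1. A Schur complement reduces the problem to the centroids in $Q/2$.
2. Transporting the cells by a smooth map shows that slowly varying displacements have little energy (Lemma 2).
3. At each scale, half of the boundary is sensitive to the resulting small eigenvalues (Lemma 3). We then sum over scales.

Throughout, $k$ is large. Let $I=\{i:\mu_i\in Q/2\}$. By regularity and convexity, each $C_i$ with $i\in I$ lies between the balls of radii $h/(2K)$ and $Kh$ around $\mu_i$. So its volume is $\asymp h^n$, its surface area is $\asymp h^{n-1}$, and $V_i\gtrsim h^{n+2}\mathrm{Id}$.

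Let $\omega$ be $h^{1-n}$ times surface measure on $F\cap Q/3$. For $x$ in this set, $\ell_x$ is supported on two blocks in $I$, and $\|\ell_x\|\lesssim1$. Consequently,

$$\int(\ell_x^\top u)^2\,d\omega\lesssim\|u\|^2.\tag{5}$$

Fix a large constant $N_0$. If $B\subset Q/8$ is a cube of side $Nh$ with $N\ge N_0$, then its middle half is covered by cells contained in $B$. Hence $\omega(B)\gtrsim N^n$.

Define the positive definite matrix

$$L=h^{-n}\big((\Gamma^{-1})_{I,I}\big)^{-1}.$$

Since $h^nL$ is a Schur complement of $\Gamma$, we have $h^nL\preceq\Gamma_{I,I}$. Keeping only the blocks in $I$ in Eq. (3) gives

$$\operatorname{instab}(p,\mu)\gtrsim k^{-1/2}\int_{Q/8}\|L^{-1}\ell_x\|\,d\omega.\tag{6}$$

In the Hölder case, put $\varepsilon=h^\alpha$. In the continuous case, let $\varepsilon$ be the larger of $h^2$ and the modulus of continuity of $p|_Q$ at distance $h$. In both cases $\varepsilon\ge h^2$ and $\varepsilon\to0$. Let $\tilde p$ be the convolution of $p$ with a standard even mollifier of radius $h$. On $Q/2$,

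$$|p-\tilde p|\lesssim\varepsilon,\qquad h\|\nabla\tilde p\|\lesssim\sqrt\varepsilon,\qquad h^2\|\nabla^2\tilde p\|\lesssim\varepsilon.\tag{7}$$

In the next two lemmas, $B\subset Q/8$ is a cube of side $r=Nh$, where $N_0\le N\le\varepsilon^{-1/2}$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals 1 on the concentric cube $\frac32B$, is supported in $2B$, and satisfies $\|\nabla\chi\|\lesssim1/r$. For $1\le a\le n$, define $u^a$ by $u^a_i=\chi(\mu_i)e_a$.

**Lemma 2** *We have $\|u^a\|^2\lesssim N^n$ and $(u^a)^\top Lu^a\lesssim N^{n-2}$.*

*Proof* The first bound counts the centroids in $2B$. For the second, write $u=u^a$, and let $\tilde W,\tilde\Gamma$ be the objective and Hessian for $\tilde p$. Eq. (1) is linear in the density, so Eq. (7) gives

$$|u^\top(\Gamma-\tilde\Gamma)u|\lesssim\varepsilon r^n\le h^2r^{n-2}.$$

For small $t$, the map $\Phi_t(x)=x+t\chi(x)e_a$ is a diffeomorphism. Assigning the set $\Phi_t(C_i)$ to the centroid $\Phi_t(\mu_i)$ yields

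$$\tilde W(\mu+tu)\le G(t):=\sum_i\int_{C_i}\|\Phi_t(x)-\Phi_t(\mu_i)\|^2\;\tilde p(\Phi_t(x))\det\nabla\Phi_t(x)\,dx.$$

Equality holds at $t=0$, so $u^\top\tilde\Gamma u\le G''(0)$.

Only cells meeting $2B$ contribute to $G''(0)$, and their total volume is $O(r^n)$. On these cells, the $j$th time derivative of the squared distance at $t=0$ is $O(h^2r^{-j})$, for $j=0,1,2$. Since $\sqrt\varepsilon/h\le1/r$, Eq. (7) shows that the $j$th derivative of $\tilde p(\Phi_t)\det\nabla\Phi_t$ is $O(r^{-j})$. Thus $G''(0)\lesssim h^2r^{n-2}$. The lemma follows from $h^nL\preceq\Gamma_{I,I}$. □

Small eigenvalues alone would not suffice, since their eigenvectors might affect few faces. The next lemma rules this out.

**Lemma 3** *For a sufficiently large constant $M$, let $P_N$ be the spectral projection of $L$ onto $[0,M/N^2]$. On a subset of $B$ of $\omega$-measure at least $\omega(B)/2$,*

$$\sum_a(\ell_x^\top P_Nu^a)^2\ge\tfrac14\qquad\text{and}\qquad\|P_N\ell_x\|^2\gtrsim N^{-n}.$$

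*Proof* For $x\in F\cap B$, both adjacent centroids lie in $\frac32B$. Hence $(\ell_x^\top u^a)_{a\le n}$ is the unit normal of the face. By Lemma 2, $\|u^a-P_Nu^a\|^2\lesssim N^n/M$. Eq. (5) then gives

$$\int\sum_a\big(\ell_x^\top(u^a-P_Nu^a)\big)^2d\omega\lesssim\omega(B)/M.$$

For large $M$, Markov's inequality shows that the integrand is at most $1/4$ on at least half of $B$. There, the triangle inequality gives the first assertion. The second follows from the first by Cauchy–Schwarz and $\|u^a\|^2\lesssim N^n$. □

We now prove the theorem. Let $\mathcal S$ consist of the numbers $N=2^{-j}/(4h)$, $j\ge0$, that lie in $[N_0,\varepsilon^{-1/2}]$. For each $N\in\mathcal S$, partition $Q/8$ into cubes of side $Nh$ and apply Lemma 3. We obtain a set $G_N\subset Q/8$, with $\omega(G_N)\ge\omega(Q/8)/2$, on which $\|P_N\ell_x\|^2\gtrsim N^{-n}$.

The thresholds $M/N^2$ form a geometric sequence of ratio 4. Comparing eigenvalues therefore gives

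$$\sum_{N\in\mathcal S}(M/N^2)^{-2}P_N\preceq\tfrac{16}{15}L^{-2}.$$

It follows that

$$\|L^{-1}\ell_x\|^2\gtrsim Y(x):=\sum_{N\in\mathcal S}N^{4-n}\mathbf 1_{G_N}(x).$$

Put $T=\sum_{N\in\mathcal S}N^{4-n}$. Since $0\le Y\le T$, we have $\sqrt Y\ge Y/\sqrt T$. Also $\int Y\,d\omega\ge T\omega(Q/8)/2\gtrsim Tk$. Eq. (6) now yields

$$\operatorname{instab}(p,\mu)\gtrsim\sqrt{kT}.$$

The sum $T$ is of order $\varepsilon^{-(4-n)/2}$ for $n\le3$, $\log(1/\varepsilon)$ for $n=4$, and 1 for $n\ge5$. Taking $\varepsilon=h^\alpha$ gives the first assertion, and $\varepsilon\to0$ gives the second. □

### 7.2 Proof of Corollary 1

After translating and dilating, we may assume that $p$ is positive on $Q$, and $C^\alpha$ there in the first case. It remains to check the two conditions on the centroids. We use an exchange argument familiar from quantization theory (cf. (Gruber 2004)).

Let $\Delta_i$ be the increase in $W$ caused by deleting $\mu_i$. Since $\mu_i$ is the mean of its cell, reassigning that cell to $\mu_j$ costs $w_i\|\mu_i-\mu_j\|^2$. Suppose that $y\in Q$ is at distance $d$ from the nearest centroid. Inserting $y$ saves at least $d^2/2$ at every point within $d/4$ of it, and deleting $\mu_i$ can only increase this saving. Optimality therefore implies

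$$\min(d,1)^{n+2}\lesssim\Delta_i\le w_i\|\mu_i-\mu_j\|^2\qquad\text{for all }i\ne j.\tag{8}$$

The moment assumption gives $W(\mu)\lesssim h^2$ (Graf and Luschgy 2000, Thm. 6.2). Partition $Q$ into equal cubes of side about $bh$. Each cube with no centroid in its interior contributes $\gtrsim(bh)^{n+2}$ to $W$. For a large constant $b$, at least half of the cubes must therefore contain a centroid.

Thus $Q$ contains $\gtrsim k$ centroids. At least half of these have $w_i\lesssim1/k$, and two of the latter are within $O(h)$ of each other. Applying Eq. (8) to this pair gives $d\lesssim h$ for all $y\in Q$.

On the other hand, comparing volumes shows that some $y\in Q$ has $d\gtrsim h$. For $\mu_i\in Q/2$, the covering bound just proved gives $w_i\lesssim h^n$. Eq. (8) then gives $\|\mu_i-\mu_j\|\gtrsim h$ for every $j\ne i$. Thm. 1 now applies. □

### 7.3 Proof of Thm. 2

We work at the scale where cells have diameter of order 1, and dilate at the end. Let $X$ consist of $k$ points of a rigid lattice. In this proof and the next, $C_a$ denotes the cell of $a$ in the full lattice. Put $\Omega=\bigcup_{a\in X}C_a$, and let $H_X$ be the principal submatrix of $H$ indexed by $X$. Inside $\Omega$, the Voronoi partition of $X$ agrees with that of the lattice.

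**Lemma 4** *If $\varepsilon\asymp h^\alpha$, then $\operatorname{tr}(H_X+\varepsilon)^{-2}\lesssim\rho_{n,\alpha}(k)^2$.*

*Proof* The function $f(t)=(t+\varepsilon)^{-2}$ is convex on $[0,\infty)$. For a unit eigenvector $z$ of $H_X$, extended by zero, Jensen's inequality gives $f(z^\top Hz)\le z^\top f(H)z$. Summing over an eigenbasis, we get $\operatorname{tr}f(H_X)\le\sum_{a\in X}\operatorname{tr}f(H)_{a,a}$.

The operator $H$ is translation invariant. By rigidity, and because $R$ generates $\Lambda$, its Fourier symbol at $q$ is $\gtrsim\operatorname{dist}(q,2\pi\Lambda^*)^2\,\mathrm{Id}$. Hence, for a constant $b$,

$$\operatorname{tr}f(H_X)\lesssim k\int_{\|q\|\le b}\frac{dq}{(\|q\|^2+\varepsilon)^2}.$$

The integral is of order $\varepsilon^{-(4-n)/2}$, $\log(1/\varepsilon)$ or 1, according as $n\le3$, $n=4$ or $n\ge5$. □

The next lemma includes weights, which will be needed for Thm. 3.

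**Lemma 5** *Suppose that $p$ is supported in $\Omega$ and $X$ is stationary for $W$. Let $E$ be block diagonal, with blocks $E_a\mathrm{Id}$ and $E_a>0$. Assume that*

$$k\Gamma\gtrsim E(H_X+\varepsilon)E,\qquad kV\lesssim E^2,\qquad kp\lesssim E_a\text{ on }\partial C_a.$$

*Then $\operatorname{instab}(p,X)^2\lesssim\operatorname{tr}(H_X+\varepsilon)^{-2}$.*

*Proof* Put $J=kE^{-1}\Gamma E^{-1}$ and $z_x=kp(x)E^{-1}\ell_x$. Then

$$p(x)\|V^{1/2}\Gamma^{-1}\ell_x\|\lesssim k^{-1/2}\|J^{-1}z_x\|.$$

The vector $z_x$ has bounded norm and is supported on the two cells adjacent to $x$. Let $j_a$ be the Frobenius norm of block column $a$ of $J^{-1}$. Since the cells have bounded surface area,

$$\operatorname{instab}(p,X)\lesssim k^{-1/2}\sum_aj_a\le(\operatorname{tr}J^{-2})^{1/2}.$$

Finally, $J\gtrsim H_X+\varepsilon$, so the same comparison holds for their ordered eigenvalues. □

Now let $n\le8$ and $\varepsilon=h^\alpha$. Let $X$ be the $k$ points nearest the origin in the lattice of Table 2. Fix a smooth radial $\psi\ge0$ with integral 1, supported in the interior of $C_0$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, supported in the interior of $\Omega$, and equal to 1 on $\Omega$ except in a thin layer along its boundary. Define

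$$\pi(x)=\chi(x)+\sum_{a\in X}\big(\varepsilon+b_a+\beta_a\cdot(x-a)\big)\psi(x-a),$$

where $b_a=\int_{C_a}(1-\chi)$ and $\beta_a$ is chosen so that $\int_{C_a}(x-a)\pi(x)dx=0$.

The corrections $b_a,\beta_a$ vanish for cells that miss the layer, and tend to zero uniformly with its width. Thus $\pi\ge0$ if the layer is thin enough. Set $p=\pi/\int\pi$, noting that $\int\pi\asymp k$.

Each $a\in X$ is the mean of its cell. That cell has $\pi$-mass $|C_a|+\varepsilon$, and $\pi\le1$ on its faces. Eq. (1) therefore gives

$$k\Gamma\gtrsim H_X+\varepsilon,\qquad\text{and also}\qquad kV\lesssim\mathrm{Id},\quad kp\lesssim1.\tag{9}$$

So $X$ is a nondegenerate local optimum. Lemmas 4 and 5, with $E=\mathrm{Id}$, give the required bound.

Dilate by a constant multiple of $h$ so that $\Omega$ contains $2Q$. On $Q$, the density becomes a constant of order 1, plus smooth bumps of height $O(h^\alpha)$ and width $\asymp h$. Its $C^\alpha$ norm is bounded, so the pair is $(K,\alpha)$-regular for a fixed $K$.

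When $\alpha=2$, we can omit the term $\varepsilon$ from $\pi$. Indeed, $X$ has diameter $O(1/h)$ before dilation. Rigidity and the discrete Poincaré inequality along any $r\in R$ give $H_X\gtrsim h^2\mathrm{Id}$, so Eq. (9) still holds.

For $n\ge9$, let $\Omega$ instead be a cube of volume $k$. Let $X$ be a global optimum for the uniform density on $\Omega$, with cells $C_a\subset\Omega$. The argument of Sec. 7.2, applied to the whole cube, shows that these cells have bounded diameter and that $X$ is uniformly separated. Applying Eq. (8) to nearest neighbors also bounds their volumes from below. Being convex, each cell then contains a ball of fixed radius around its mean.

Let $H_X$ be the form in Eq. (1) for the weight $\mathbf 1_\Omega$. This is still half the Hessian, because no bisector contains a face of $\Omega$. Thus $H_X\succeq0$ by optimality. The construction of $\pi$ and Lemma 5 apply unchanged, and $\operatorname{tr}(H_X+\varepsilon)^{-2}\le nk/\varepsilon^2$ gives the bound $k^{1/2+\alpha/n}$. □

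### 7.4 Proof of Thm. 3

We first describe one perturbation, and then iterate it. Fix $\delta>0$ and an open ball containing the support of $p_0$. Let $f\ge p_0$ be smooth, compactly supported in this ball, and bounded by $\|p_0\|_\infty+1$.

For small $\eta>0$, put $\pi_0(x)=f(\eta x)$ and $\varepsilon=\delta\eta^\alpha$. Let $X$ consist of the lattice points whose closed cells meet the support of $\pi_0$. Then $k=|X|\asymp\eta^{-n}$. Define

$$\pi(x)=\pi_0(x)+\sum_{a\in X}\big(\varepsilon+\beta_a\cdot(x-a)\big)\psi(x-a),$$

with $\beta_a$ chosen to make $a$ the mean of its cell. We have $\beta_a=O_f(\eta)$. Since $\alpha<1$, this is $o(\varepsilon)$, and hence $\pi\ge\pi_0$ for small $\eta$.

The function $\sqrt f$ is Lipschitz, by the elementary inequality $\|\nabla f\|^2\le2\|\nabla^2f\|_\infty f$. Let $D$ have diagonal blocks $\sqrt{\pi_0(a)}\,\mathrm{Id}$. On a face between $a$ and $b$, the function $\pi$ differs by $O_f(\eta)$ from each of $\pi_0(a)$, $\pi_0(b)$ and $\sqrt{\pi_0(a)\pi_0(b)}$. The matrix of Eq. (1) for the weight $\pi$ is therefore

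$$DH_XD+\varepsilon+O_f(\eta)\succeq DH_XD+\varepsilon/2.$$

The error is bounded in operator norm because each cell has boundedly many neighbors.

Put $E_a=\sqrt{\pi_0(a)+\varepsilon}$. The matrices $H_X$ and $E$ are bounded, and $\|E-D\|\le\sqrt\varepsilon$. Hence

$$E(H_X+\varepsilon)E\lesssim DH_XD+\varepsilon.$$

Also $\pi\lesssim E_a^2\lesssim E_a$ on $C_a$. Lemmas 4 and 5 now show that $X$ is a nondegenerate local optimum for $\pi/\int\pi$, with coefficient $O(\rho_{n,\alpha}(k))$. The implied constant does not depend on $f$. Only the required smallness of $\eta$ does.

At the original scale, we have added to $f$ a smooth function $g\ge0$ with

$$\|g\|_\infty\lesssim\delta\eta^\alpha,\qquad\|\nabla g\|_\infty\lesssim\delta\eta^{\alpha-1},$$

where these two constants are independent of $\delta$. The support has grown by $O(\eta)$.

Start from $p_0$ and repeat this step at scales $\eta_{j+1}\le\eta_j/2$, obtaining perturbations $g_j$. For fixed $k$, the gradient, the Hessian and the integrals in Eq. (3) are continuous in the centroids and in the density, under uniform convergence with bounded support. So each nondegenerate optimum survives all later steps if the later scales are small enough. We choose them so that its centroids move by a small fraction of their spacing and its coefficient at most doubles. We also keep the support and the supremum within the bounds fixed above.

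Finally,

$$\sum_j|g_j(x)-g_j(y)|\lesssim\delta\sum_j\min\big(\eta_j^\alpha,\eta_j^{\alpha-1}\|x-y\|\big)\lesssim\delta\|x-y\|^\alpha.$$

Thus the normalization of $p_0+\sum_jg_j$ is within $O(\delta)$ of $p_0$ in $C^\alpha$. The surviving optima are $(K,\alpha)$-regular for a single $K$, and Thm. 1 supplies the matching lower bound. □

### 7.5 Proof of Thm. 4

For the first assertion, apply Lemma 3 with $\varepsilon=h^2$ and $B=Q/8$, so that $N\asymp1/h$. For some $a$,

$$\int_B|\ell_x^\top P_Nu^a|\,d\omega\gtrsim N^n.$$

Let $z=LP_Nu^a$, extended by zero outside $I$, and put $y=\Gamma^{-1}z$. Then $\|z\|\lesssim N^{n/2-2}$. The restriction of $y$ to $I$ is $h^{-n}P_Nu^a$, so the seminorm in Eq. (2) satisfies $s(y)\gtrsim N^n/h$.

By the Hahn–Banach theorem, there is a vector $\lambda$ with $\lambda^\top y=s(y)$ and $|\lambda^\top v|\le s(v)$ for all $v$. The centered Gaussian variable $\lambda^\top v$ has standard deviation

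$$\|V^{1/2}\Gamma^{-1}\lambda\|\gtrsim h^{1+n/2}\,\frac{z^\top\Gamma^{-1}\lambda}{\|z\|}=h^{1+n/2}\frac{s(y)}{\|z\|}\gtrsim k^{2/n}.$$

Since $Z\ge|\lambda^\top v|$, the probability that $Z\ge2Ak^{2/n}$ is bounded below.

For the second assertion, work before dilation in Sec. 7.3. There $s(v)\lesssim k^{-1/2}\|v\|$, and Eq. (9) gives $\|\Gamma^{-1}V^{1/2}\|\lesssim\sqrt k/\varepsilon$. So $Z$ is an $O(1/\varepsilon)$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincaré inequality gives $\operatorname{Var}Z\lesssim k^{2\alpha/n}$.

By Thm. 1, the variance of $Z/\mathbb EZ$ is therefore at most of order $k^{\alpha/2-1}$ for $n\le3$, $k^{\alpha/2-1}/\log k$ for $n=4$, and $k^{2\alpha/n-1}$ for $n\ge5$. These tend to zero except when $n\le3$ and $\alpha=2$, where the first assertion applies. □

## 8 Conclusions

We have determined the least possible order of the $k$-means instability coefficient among regular optima, for every Hölder exponent up to two and every dimension up to eight. Below dimension four, collective motion of the centroids contributes an extra power of $k$, which depends on the smoothness of the density. In dimension four it contributes a factor $\sqrt{\log k}$, and in dimensions five to eight it can be negligible.

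Two gaps remain. For $n\ge9$, we only locate the least order between $k^{1/2}$ and $k^{1/2+\alpha/n}$. One rigid lattice in such a dimension would close the gap there. Also, our upper bounds concern local optima. Showing that global optima attain them appears to require much more knowledge of the structure of optimal quantizers.

## 9 Appendix - Proof of Lemma 1

We first express $H$ through differences between neighbors. This computation appears for the body-centered cubic lattice in (Luo and Xie 2026, Prop. 2.1).

Let $F_r$ be the face between $0$ and $r$. It is symmetric about $r/2$. Write its points as $r/2+y$, and let $\mathbb E_r$ denote the average over it. On the corresponding face between $a$ and $a+r$,

$$\|r\|\,\ell_x^\top u=-\tfrac12r\cdot(u_a+u_{a+r})+y\cdot(u_{a+r}-u_a).$$

After squaring, the cross term averages to zero. The divergence theorem gives $|C_0|\,\mathrm{Id}=\sum_{r\in R}|F_r|\,rr^\top/\|r\|$. Substituting into Eq. (1), we find

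$$u^\top Hu=\sum_a\sum_{r\in R}\frac{|F_r|}{4\|r\|}B_r(u_{a+r}-u_a),\qquad B_r(v):=(r\cdot v)^2-4\,\mathbb E_r(y\cdot v)^2.$$

Put $t_r=1-\cos(q\cdot r)$ and $T=\sum_{r\in R}t_r$. By Parseval's identity, rigidity is equivalent to

$$\sum_{r\in R}\frac{|F_r|}{\|r\|}\,t_rB_r(v)\gtrsim T\|v\|^2\qquad\text{for all }q,v\in\mathbb R^n.\tag{10}$$

For $\mathbb Z$ this is immediate. Below, we write $\gamma_i=\cos q_i$, $\sigma_i=\sin q_i$ and $\hat r=r/\|r\|$.

**The body-centered cubic lattice.** Luo and Xie obtain the optimal constant. We give a short argument for the weaker statement needed here.

Take $\Lambda=2\mathbb Z^3\cup(2\mathbb Z^3+(1,1,1))$. Its faces are squares and regular hexagons of side $1/\sqrt2$. Their values of $|F_r|/\|r\|$ are $1/4$ and $3/4$, and their variances in each tangent direction are $1/24$ and $5/48$. With $f=\gamma_1\gamma_2\gamma_3$ and $U=26(1-f)-\sum_i\sigma_i^2$, twelve times the left side of Eq. (10) equals

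$$\mathcal M=U\|v\|^2+25\sum_i\sigma_i^2v_i^2+82\sum_{i<j}\sigma_i\sigma_j\gamma_lv_iv_j,$$

where $l$ is the third index. The arithmetic-geometric mean inequality gives $\sum\sigma_i^2\le3(1-|f|)$. Thus $U\ge23(1-f)$ and $T=2\sum\sigma_i^2+4(1-f)\le10(1-f)$.

Suppose first that $f<0$. Since $|\sigma_j\gamma_l|+|\sigma_l\gamma_j|\le1$, the last term of $\mathcal M$ has absolute value at most

$$41\sum_i|\sigma_i|v_i^2\le\sum_i(25\sigma_i^2+17)v_i^2.$$

Hence $\mathcal M\ge6\|v\|^2$.

If $f\ge0$, the product of the three cross terms is nonnegative. So one of them is nonnegative, say the term with $(i,j)=(2,3)$. Put

$$\xi=|\sigma_1v_1|,\qquad\zeta=|\sigma_2\gamma_3v_2|+|\sigma_3\gamma_2v_3|.$$

From $2f\le\gamma_1^2+\gamma_2^2\gamma_3^2$ we get $U\ge12(\sigma_1^2+\sigma_2^2\gamma_3^2+\sigma_3^2\gamma_2^2)$. By Cauchy–Schwarz, $U\|v\|^2\ge12(\xi+\zeta)^2$. Therefore

$$\mathcal M-\tfrac1{24}U\|v\|^2\ge\tfrac{23}2(\xi+\zeta)^2+25\xi^2+\tfrac{25}2\zeta^2-82\xi\zeta=\tfrac{73}2\xi^2-59\xi\zeta+24\zeta^2\ge0.$$

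Both cases give Eq. (10).

**Three inequalities for $D_d$.** In a root lattice, the faces correspond exactly to the roots (Conway and Sloane 1999, Ch. 21). For $D_d$, we take $R=\{e_i\pm e_j:i<j\}$. Expanding the cosines gives

$$\sum_{i<j,\,\pm}t_{e_i\pm e_j}\big[a(v_i^2+v_j^2)\pm2bv_iv_j-\theta\|v\|^2\big]=2b\Big(\sum_i\sigma_iv_i\Big)^2+2\sum_ig_iv_i^2,\tag{11}$$

where

$$g_i=a\sum_{j\ne i}(1-\gamma_i\gamma_j)-b(1-\gamma_i^2)-\theta\sum_{j<l}(1-\gamma_j\gamma_l).$$

We claim that $g_i\ge0$ for the three parameter choices below. Since $g_i$ is affine in each $\gamma_j$ with $j\ne i$, we may assume these are $\pm1$. Put $\gamma=\gamma_i$ and $z=\sum_{j\ne i}\gamma_j$. Changing all signs if necessary, assume $z\ge0$.

| $d$ | $(a,b,\theta)$ | $g_i$ | $g_i$ at $z=d-1$ |
|---|---|---|---|
| 4 | $(4,4,1)$ | $4\gamma^2-3\gamma z+\frac12z^2+\frac12$ | $(1-\gamma)(5-4\gamma)$ |
| 5 | $(9,9,2)$ | $9\gamma^2-7\gamma z+z^2+3$ | $(1-\gamma)(19-9\gamma)$ |
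| 5 | $(52,48,11)$ | $48\gamma^2-41\gamma z+\frac{11}2z^2+28$ | $(1-\gamma)(116-48\gamma)$ |

At $z=d-3$, the discriminants in $\gamma$ are $-7$, $-56$ and $-2876$. The only other case is $d=5$, $z=0$, which is immediate. Thus Eq. (11) is nonnegative for each row.

**The lattice $D_5$.** Its cell is given by $|x_i|+|x_j|\le1$ for $i\ne j$. The face for $r=e_1+e_2$ consists of the points

$$\big(\tfrac12+u,\ \tfrac12-u,\ y_3,y_4,y_5\big),\qquad|y_j|\le\tfrac12-|u|.$$

The variables $u,y_3,y_4,y_5$ are uncorrelated, with $\mathbb Eu^2=1/60$ and $\mathbb Ey_j^2=1/18$. Hence $45B_r(v)$ is the bracket in Eq. (11) with parameters $(52,48,10)$. The third row of the table gives $45\sum t_rB_r(v)\ge T\|v\|^2$.

**The lattices $A_2,D_4,E_6,E_7,E_8$.** Normalize the roots to have squared length 2. In each case, the automorphism group is transitive on the roots, and the stabilizer of $r$ acts irreducibly on $r^\perp$. So the faces are congruent, and their covariances are scalar on $r^\perp$. The left side of Eq. (10) is thus a fixed positive multiple of

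$$S_\parallel-\frac\beta{n-1}S_\perp,\qquad S_\parallel=\sum_rt_r(\hat r\cdot v)^2,\qquad S_\perp=T\|v\|^2-S_\parallel,$$

where $\beta=2\,\mathbb E_r\|y\|^2$.

Let $m_2$ be the mean of $\|x\|^2$ over the cell. Decomposing the cell into pyramids over its faces gives $m_2=\frac n{n+2}\cdot\frac{1+\beta}2$. The values of $m_2$ below are from (Conway and Sloane 1999, Ch. 21).

| | $A_2$ | $D_4$ | $E_6$ | $E_7$ | $E_8$ |
|---|---|---|---|---|---|
| $m_2$ | $5/18$ | $13/30$ | $15/28$ | $163/288$ | $929/1620$ |
| $\beta$ | $1/9$ | $3/10$ | $3/7$ | $51/112$ | $281/648$ |
| $\beta'$ | $1/3$ | $3/7$ | $1/2$ | $1/2$ | $1/2$ |

In every column $\beta'>\beta$. Eq. (10) will therefore follow from

$$S_\parallel\ge\frac{\beta'}{n-1}S_\perp.\tag{12}$$

For $A_2$, the three numbers $\sqrt{2t_r}$ are the distances between three points on the unit circle. Heron's formula gives $T^2\le4\sum_{r<r'}t_rt_{r'}$. The matrix $\sum t_r\hat r\hat r^\top$ has trace $T$ and determinant $\frac34\sum_{r<r'}t_rt_{r'}\ge3T^2/16$. Its smaller eigenvalue is thus at least $T/4$, which is Eq. (12).

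For $D_4$, Eq. (11) with parameters $(4,4,1)$ gives $8S_\parallel\ge T\|v\|^2$, which is Eq. (12).

Finally, each of $E_6,E_7,E_8$ contains a root subsystem $D_5$. Let $P$ be the projection onto its span. Eq. (11) with parameters $(9,9,2)$ gives

$$9\sum_{r\in R\cap D_5}t_r(\hat r\cdot v)^2\ge\sum_{r\in R\cap D_5}t_r\|Pv\|^2.$$

Sum this inequality over all images of the subsystem under the automorphism group. Every root belongs to equally many images. The average of $P$ over the images containing $r$ fixes $r$, has trace 5, and commutes with the stabilizer of $r$. It therefore equals

$$\hat r\hat r^\top+\frac4{n-1}(\mathrm{Id}-\hat r\hat r^\top).$$

We obtain $9S_\parallel\ge S_\parallel+4S_\perp/(n-1)$, which is Eq. (12) with $\beta'=1/2$. □
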